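\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hN}{\widehat{N}}
\newcommand{\hd}{\widehat{\partial}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cl}{\operatorname{cl}}
\renewcommand{\epsilon}{\varepsilon}

\title{Lipschitz Curves in Maximal Monotone Graphs and Graphical Derivative
Criteria in Reflexive Banach Spaces}
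\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that any two points in the graph of a maximal monotone operator on a
reflexive Banach space are joined, inside the graph, by a Lipschitz curve whose
length is at most six times their distance. We also prove a biduality theorem
that produces tangent vectors, in the norm topology, to closed subsets of a
reflexive space. It follows that the graphical derivative characterizations of
(strong) local maximal monotonicity and of variational convexity, known in
Hilbert spaces, hold in every reflexive space with no loss in the modulus.

\medskip
\noindent\textbf{Keywords} Maximal monotone operators $\cdot$ Minty
parametrization $\cdot$ Graphical derivative $\cdot$ Reflexive spaces $\cdot$
Variational convexity

\noindent\textbf{Mathematics Subject Classification} 47H05 $\cdot$ 49J52
$\cdot$ 49J53 $\cdot$ 46B10
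\end{abstract}

\section{Introduction}

In a Hilbert space, the map $(x,y)\mapsto x+y$ is a bi-Lipschitz chart for the
graph of every maximal monotone operator. This theorem of Minty \cite{Minty}
underlies much of second-order variational analysis (see, e.g.,
\cite{Rock85,PR96}). In a reflexive Banach space, Rockafellar \cite{Rock70}
proved that $(x,y)\mapsto Jx+y$, with $J$ the duality mapping, is still onto.
The metric part of Minty's theorem is lost, however. Even for the zero
operator, this map is bi-Lipschitz only if $J$ is, and then the space is
isomorphic to a Hilbert space by Kwapie\'n's theorem \cite{Kwapien}.

This loss matters for the graphical derivative, which is made of norm limits of
secant directions. In infinite dimensions such limits may fail to exist, and a
condition imposed on them may hold vacuously. Garrido \cite{Garrido} recently
showed that in Hilbert spaces the graphical derivative nevertheless detects
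monotonicity: a locally maximal hypomonotone mapping is strongly locally
maximal monotone with modulus $\kappa$ exactly when its graphical derivative is
$\kappa$-lower-definite nearby. He deduced a second-order characterization of
the variational convexity of Rockafellar \cite{Rock19}. His proof integrates
along the Lipschitz curves that resolvents trace in the graph. This raises two
questions. Do maximal monotone graphs contain enough Lipschitz curves when
there is no inner product? Does the graphical derivative still detect
monotonicity?

We answer both questions affirmatively in every reflexive space.
Theorem~\ref{thm-curves} joins any two points of a maximal monotone graph by a
curve in the graph of length at most six times their distance. The constant
depends neither on the operator nor on the space. Theorem~\ref{thm-bidual}
applies to an arbitrary closed set and says that every normal to the cone of
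its normals is a limit of tangent vectors. From it we obtain the
characterizations of local maximal monotonicity (Theorem~\ref{thm-main}) and of
variational convexity (Theorem~\ref{thm-vc}). The latter also removes the weak
lower semicontinuity assumed in \cite{Garrido}.

The earlier graphical derivative criteria that we know of are set in Euclidean
spaces \cite{CHN,Gfrerer,PhatRock} or in Hilbert spaces \cite{Garrido}.
Coderivative criteria for monotonicity in Hilbert spaces are given in
\cite{MN,CLMN,KKMP1}, and local maximal monotonicity and variational convexity
are studied in Banach spaces in \cite{KKMP1,KKMP2}. The classical duality
between tangents and normals in reflexive spaces concerns \emph{weak} limits of
secant directions (see \cite{BS} and \cite[Section~1.1.2]{Mord}). It does not
serve our purpose, since the duality product is not weakly continuous. To our
knowledge, Theorem~\ref{thm-bidual} is new even in infinite-dimensional Hilbert
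spaces.

Section~2 collects notation, known tools and some facts on hypomonotone
mappings. Section~3 constructs the curves. Section~4 contains the biduality
theorem, the characterization of local maximal monotonicity and a nonreflexive
counterexample. Section~5 treats variational convexity, and Section~6 lists
what remains open.

\section{Preliminaries and Auxiliary Results}

Except in Example~\ref{ex}, $X$ and $E$ are real reflexive Banach spaces. We
write $\B_r(p)$ and $\B_r[p]$ for open and closed balls, $t_+:=\max\{t,0\}$,
and $J:=\partial(\frac12\|\cdot\|^2)$. Every Lipschitz curve in $E$ is
differentiable almost everywhere and is the integral of its derivative.

Let $p\in C\subset E$. The (Bouligand) tangent cone $T(p;C)$ consists of the
norm limits of sequences $(z_k-p)/t_k$ with $z_k\in C$ and $t_k\searrow0$. The
Fr\'echet normal cone $\hN(p;C)$ consists of the $\xi\in E^*$ such that
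$\langle\xi,z-p\rangle\le o(\|z-p\|)$ for $z\in C$. The Fr\'echet
subdifferential is denoted by $\hd$. For a locally Lipschitz function it is
contained in the Clarke subdifferential, so we may estimate it by the sum,
product and chain rules of \cite[Section~2.3]{Clarke}.

We use four known results: Ekeland's principle \cite{Ekeland}, the fuzzy sum
rule and the approximate mean value theorem \cite[Theorems~2.33 and
3.49]{Mord}, and the density of smooth renormings \cite[Section~II.4 and
Chapter~VII]{DGZ}.

\begin{proposition}\label{tools}
\begin{enumerate}
\item[(a)] Let $\psi$ be lsc and bounded below on a complete metric space
$(M,\sigma)$, let $\psi(p)<\infty$ and $\alpha>0$. There is $z\in M$ that
minimizes $\psi+\alpha\sigma(\cdot,z)$ and satisfies
$\psi(z)+\alpha\sigma(p,z)\le\psi(p)$.
\item[(b)] Let $w\in E$ be a local minimizer of $\psi_0+\dots+\psi_n$, where
$\psi_0$ is lsc and finite at $w$ and the other functions are Lipschitz near
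$w$. For every $\eta>0$ there are $w_i\in\B_\eta(w)$ with
$|\psi_i(w_i)-\psi_i(w)|<\eta$ and $\zeta_i\in\hd\psi_i(w_i)$ such that
$\|\zeta_0+\dots+\zeta_n\|<\eta$.
\item[(c)] Let $\psi$ be Lipschitz near a segment $[w_0,w_1]\subset E$, with
$\psi(w_1)<\psi(w_0)$. There are points $w$ arbitrarily close to the segment
and $\zeta\in\hd\psi(w)$ with $\langle\zeta,w_1-w_0\rangle<0$.
\item[(d)] For every $\eta\in\,]0,1[$ there is a norm $|\cdot|$ on $E$ with
$(1-\eta)\|\cdot\|\le|\cdot|\le\|\cdot\|$ such that $|\cdot|$ and its dual norm
are Fr\'echet differentiable away from the origin.
\end{enumerate}
\end{proposition}

We call the point $z$ in (a) an \emph{$\alpha$-Ekeland point of $\psi$ from
$p$}. We mostly use (b) as follows. If $\psi$ is Lipschitz near $w$, and $w$ is
a local minimizer of $\psi+\epsilon\|\cdot-w\|$ on a closed set $C$, then there
are $w'$ and $w''\in C$ arbitrarily close to $w$ and vectors
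\begin{equation}\label{fuzzy}
\zeta\in\hd\psi(w'),\quad \nu\in\hN(w'';C)\quad\text{with}\quad
\|\zeta+\nu\|<2\epsilon.
\end{equation}

Put $Z:=X\times X^*$. For $z=(x,y)$, $z'=(x',y')$, $\kappa\in\R$ and
$\lambda>0$, let
\begin{gather*}
Pz:=x,\qquad q(z):=\langle y,x\rangle,\qquad q_\kappa(z):=q(z)-\kappa\|x\|^2,\\
[z,z']:=\langle y,x'\rangle+\langle y',x\rangle,\qquad
\|z\|_\lambda^2:=\lambda\|x\|^2+\lambda^{-1}\|y\|^2,\qquad \|z\|:=\|z\|_1 .
\end{gather*}
Then $q(z+z')=q(z)+[z,z']+q(z')$ and $|q(z)|\le\frac12\|z\|_\lambda^2$.
\emph{We identify $Z^*$ with $Z$ through $[\cdot,\cdot]$.} Thus, in a
subgradient $(a,b)$ of a function of $(x,y)$, the component $a\in X$
corresponds to $y$ and $b\in X^*$ corresponds to $x$. Each $\|\cdot\|_\lambda$
is its own dual norm, and $\nabla q(z)=z$. A subgradient $j$ of
$\frac12\|\cdot\|_\lambda^2$ at $z$ satisfies
$[j,z]=\|z\|_\lambda^2=\|j\|_\lambda^2$, and therefore
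\begin{equation}\label{zj}
q(z+j)\ge q(z)+\tfrac12\|z\|_\lambda^2,\qquad
\|z+j\|_\lambda\le2\|z\|_\lambda .
\end{equation}

A set $M\subset Z$ is \emph{$\kappa$-monotone} if $q_\kappa(z-z')\ge0$ for all
$z,z'\in M$. Let $F\colon X\tto X^*$ and $\bar z=(\bar x,\bar y)\in\gph F$. We
call $F$ \emph{locally $\kappa$-monotone} at $\bar z$ if $\gph F\cap W$ is
$\kappa$-monotone for some neighborhood $W$ of $\bar z$. We call it
\emph{locally maximal monotone} at $\bar z$ if its graph coincides near
$\bar z$ with the graph of a maximal monotone operator. This is equivalent to
the definition used in \cite{Garrido}, by \cite[Theorem~3.3]{KKMP1}. For
$\kappa>0$, the two properties together form \emph{strong local maximal
monotonicity with modulus $\kappa$}. Finally, $F$ is \emph{strongly metrically
regular} at $\bar z$ if $\gph F^{-1}$ coincides near $(\bar y,\bar x)$ with the
graph of a Lipschitz function defined on a neighborhood of $\bar y$.

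\begin{definition}
The graphical derivative $DF(z)\colon X\tto X^*$ at $z\in\gph F$ is the mapping
with graph $T(z;\gph F)$. It is \emph{$\kappa$-lower-definite} if
$\langle v,u\rangle\ge\kappa\|u\|^2$ whenever $v\in DF(z)(u)$. If this holds for
all $z\in\gph F$ near $\bar z$, we say that $DF$ is $\kappa$-lower-definite
around $\bar z$.
\end{definition}

In Hilbert spaces, maximal hypomonotonicity is defined by adding a multiple of
the identity. The next definition does not need the identity.

\begin{definition}\label{def-hypo}
$F$ is \emph{locally maximal hypomonotone} at $\bar z$ if there are $\rho>0$
and a neighborhood $W$ of $\bar z$ such that $M:=\gph F\cap W$ is
$(-\rho)$-monotone and, for every $\rho'>0$, there is a neighborhood $W'$ of
$\bar z$ with
\begin{equation}\label{max}
\zeta\in W',\quad q_{-\rho'}(z-\zeta)\ge0\ \text{ for all }z\in M
\qquad\Longrightarrow\qquad \zeta\in M.
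\end{equation}
\end{definition}

The following lemma transfers a sign condition from normals to subgradients.

\begin{lemma}\label{lem-sign}
Let $C\subset Z$ be closed and $\tau\in\R$. Suppose that $q_\tau\le0$ on
$\hN(p;C)$ for all $p\in C$ near $w\in C$. Let $\psi$ be $K$-Lipschitz near
$w$, and let $w$ be a local minimizer of $\psi+\epsilon\|\cdot-w\|$ on $C$,
where $0<\epsilon\le1$. Then, at points arbitrarily close to $w$, $\psi$ has
Fr\'echet subgradients $\xi$ with $q_\tau(\xi)\le c\epsilon$, where $c$ depends
only on $K$ and $\tau$.
\end{lemma}
\begin{proof}
Use \eqref{fuzzy} and the fact that $q_\tau$ is even and Lipschitz on
$\B_{K+2}[0]$.
\end{proof}

The next lemma adapts the Hahn--Banach approach to Minty's theorem developed by
Simons \cite{Simons}.

\begin{lemma}\label{lem-sep}
Let $M\subset Z$ be nonempty and $(-\rho)$-monotone with $\rho\ge0$. Let
$\rho'\ge2\rho$, $\lambda>0$ and $\zeta\in Z$. There is $e\in Z$ such that, for
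all $z\in M$,
\begin{gather}
q_{-\rho'}(z-\zeta)\ge[z-\zeta,e]+\tfrac12\|e\|_\lambda^2,\label{sep1}\\
q(z-\zeta-e)+\rho'\|P(z-\zeta)\|^2\ge q(e)+\tfrac12\|e\|_\lambda^2\ge0.
\label{sep2}
\end{gather}
If $q_{-\rho'}(\cdot-\zeta)\ge-\gamma$ on $M$ for some $\gamma\ge0$, we may also
require $\|e\|_\lambda^2\le2\gamma$.
\end{lemma}
\begin{proof}
Assume $\zeta=0$. For a convex combination of points $z_i\in M$,
\[
\sum_i\alpha_iq(z_i)-q\Big(\sum_i\alpha_iz_i\Big)
=\frac12\sum_{i,j}\alpha_i\alpha_jq(z_i-z_j)\ge-2\rho\sum_i\alpha_i\|Pz_i\|^2 .
\]
Hence the convex hull $K$ of $\{(z,q_{-\rho'}(z)):z\in M\}$ lies in the
epigraph of $q$. When $\gamma$ is given, we enlarge $K$ to the convex hull of
$K\cup\{(0,\gamma)\}$. It remains in the epigraph, because for $(w,s)\in K$ and
$\alpha\in[0,1]$ the inequalities $s\ge q(w)$ and $s\ge-\gamma$ give
\[
\alpha s+(1-\alpha)\gamma-q(\alpha w)\ge(1-\alpha)(\alpha s+\gamma)\ge0 .
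\]
So $K$ misses the open convex set $\{(w,s):s<-\frac12\|w\|_\lambda^2\}$. A
separating hyperplane cannot be vertical. We thus find $e\in Z$ and $c\in\R$
with $s\ge[w,e]+c$ on $K$ and $[w,e]+c\ge-\frac12\|w\|_\lambda^2$ on $Z$. The
last inequality means $c\ge\frac12\|e\|_\lambda^2$. This proves \eqref{sep1}
and the bound by $\gamma$, and \eqref{sep2} is a rearrangement of \eqref{sep1}.
\end{proof}

If $M$ is maximal monotone, take $\rho=\rho'=0$. Then \eqref{sep2} gives
$\zeta+e\in M$. Inserting $z=\zeta+e$ in \eqref{sep2} and $z=p$ in
\eqref{sep1}, we recover Rockafellar's theorem in the form
\begin{equation}\label{minty}
\zeta+e\in M,\qquad q(e)=-\tfrac12\|e\|_\lambda^2,\qquad
\|e\|_\lambda\le3\|p-\zeta\|_\lambda\quad\text{for all }p\in M.
\end{equation}

\begin{proposition}\label{prop-sum}
Let $G$ be a Lipschitz map from a neighborhood of $\bar x$ into $X^*$, and let
$A$ be locally maximal monotone at $(\bar x,\bar y-G(\bar x))$. Then $A+G$ is
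locally maximal hypomonotone at $\bar z$. In a Hilbert space,
Definition~\ref{def-hypo} holds if and only if $F+\rho\,\mathrm{Id}$ is locally
maximal monotone at $(\bar x,\bar y+\rho\bar x)$ for some $\rho>0$, which is
the definition in \cite{Garrido}.
\end{proposition}
\begin{proof}
The local homeomorphism $(x,y)\mapsto(x,y+G(x))$ changes $q(z-z')$ by at most a
constant times $\|x-x'\|^2$, so we may assume $G=0$. Let $M=\gph A\cap W$ be the
trace on $W$ of a maximal monotone set. Given $\rho'$, apply \eqref{minty} to
that set with $\lambda>2\rho'$. For $\zeta$ near $\bar z$ we get $\zeta+e\in M$.
Under the premise of \eqref{max},
$0\le q_{-\rho'}(e)\le(\rho'/\lambda-\frac12)\|e\|_\lambda^2$, so $e=0$. This
proves the first assertion and the ``if'' part of the second. For the ``only
if'' part, extend $\{(x,y+\rho x):(x,y)\in M\}$ to a maximal monotone set. By
\eqref{max} with $\rho'=\rho$, no point is added near
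$(\bar x,\bar y+\rho\bar x)$.
\end{proof}

Maximality enters our criteria through a bound on normals.

\begin{proposition}\label{prop-normal}
Let $F$, $\rho$, $W$ and $M$ be as in Definition~\ref{def-hypo}.
\begin{enumerate}
\item[(a)] There is an open set $O$ with $\bar z\in O\subset W$ such that
$M\cap O$ is closed in $O$ and $q_{2\rho}\le0$ on $\hN(p;M)$ for every
$p\in M\cap O$.
\item[(b)] Definition~\ref{def-hypo} also holds with any smaller neighborhood
in place of $W$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $O\subset W$ be an open neighborhood $W'$ for $\rho'=6\rho$. By
\eqref{max}, $O\cap\cl M\subset M$. Fix $p\in M\cap O$, $\xi\in\hN(p;M)$ and
$\lambda,t>0$. Apply Lemma~\ref{lem-sep} at $\zeta_0:=p+t\xi$ with
$\rho'=2\rho$, write $e=th$ and put $\zeta_1:=\zeta_0+th$. Taking $z=p$ in
\eqref{sep1} gives
\begin{equation}\label{hbound}
[\xi,h]\ge\tfrac12\|h\|_\lambda^2-q(\xi)-2\rho\|P\xi\|^2 .
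\end{equation}
In particular, $h$ stays bounded as $t\searrow0$.

We now correct $\zeta_1$ to a point of $M$. Let $\rho_1:=2\rho$ and
$\rho_{k+1}:=(1+2^{-k})\rho_k$, so that $\rho_k\le6\rho$. We construct points
$\zeta_k$ such that
\begin{equation}\label{Ik}
q(z-\zeta_k)+\rho_k\|P(z-\zeta_{k-1})\|^2\ge0\quad\text{for all }z\in M.
\end{equation}
For $k=1$ this is \eqref{sep2}. Suppose it holds for $k$, and let
$\delta_k:=\|P(\zeta_k-\zeta_{k-1})\|$. Since
\[
\|P(z-\zeta_{k-1})\|^2\le(1+2^{-k})\|P(z-\zeta_k)\|^2+(1+2^k)\delta_k^2,
\]
Lemma~\ref{lem-sep} applies at $\zeta_k$ with $\rho'=\rho_{k+1}$,
$\gamma=9\rho2^k\delta_k^2$ and norm parameter $288\rho2^k$. It yields
$\zeta_{k+1}$ satisfying \eqref{Ik} for $k+1$, such that
$\delta_{k+1}\le\delta_k/4$ and the $X^*$-component of $\zeta_{k+1}-\zeta_k$
has norm at most $72\rho2^k\delta_k$. Hence $\zeta_k$ converges to a point
$\zeta$ with
\[
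\|\zeta-\zeta_1\|\le(1+288\rho)\,t\|Ph\|\quad\text{and}\quad
q_{-6\rho}(z-\zeta)\ge0\ \text{ for all }z\in M.
\]
Thus $\|\zeta-p\|=O(t)$, and $\zeta\in M$ for small $t$. With
$c:=(1+288\rho)\|\xi\|$, inequality \eqref{hbound} gives
\[
t^{-1}[\xi,\zeta-p]\ge2q(\xi)+[\xi,h]-c\|Ph\|
\ge q_{2\rho}(\xi)+\frac\lambda2\|Ph\|^2-c\|Ph\|
\ge q_{2\rho}(\xi)-\frac{c^2}{2\lambda}.
\]
Letting $t\searrow0$ and then $\lambda\to\infty$, we get $q_{2\rho}(\xi)\le0$.

(b) Let $W_1\subset W$ be a neighborhood of $\bar z$, let $\rho'>0$ and
$\lambda:=100(\rho+\rho')$. Take a closed $\|\cdot\|_\lambda$-ball
$B\subset W_1\cap O$ with center $\bar z$ and radius $R$. Suppose that
$\|\zeta-\bar z\|_\lambda<R/4$, that $q_{-\rho'}(\cdot-\zeta)\ge0$ on
$M\cap W_1$, and that $\zeta\notin M$. On the closed set $M\cap B$, the function
$\psi(z):=\frac12\|z-\zeta\|_\lambda^2+q(z-\zeta)$ satisfies
\[
0.49\|z-\zeta\|_\lambda^2\le\psi(z)\le\|z-\zeta\|_\lambda^2 .
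\]
So its $\epsilon$-Ekeland points $z_\epsilon$ from $\bar z$ are interior to $B$
and stay at a fixed positive distance from $\zeta$. By \eqref{zj}, every
subgradient $\xi$ of $\psi$ at a point $z$ near $z_\epsilon$ satisfies
\[
q_{2\rho}(\xi)\ge\psi(z)-8\rho\lambda^{-1}\|z-\zeta\|_\lambda^2
\ge0.4\|z-\zeta\|_\lambda^2 .
\]
For small $\epsilon$, this contradicts (a) and Lemma~\ref{lem-sign}.
\end{proof}

\section{Lipschitz Curves in Maximal Monotone Graphs}

Ekeland's principle joins two points of a maximal monotone graph by chains with
small steps and controlled length. Without compactness these chains need not
converge to a curve, and refining them repeatedly may multiply the length by a
constant each time. We therefore work with metrics on the graph, and we find a
quantity that neither refinement nor passage to the limit can decrease.

Let $M\subset E$ be nonempty and closed, and fix $L\ge1$. A metric $\sigma$ on
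$M$ is \emph{admissible} if $\|z-z'\|\le\sigma(z,z')\le L\|z-z'\|$ for all
$z,z'\in M$. Such a metric is complete. For $p\in M$ and $\xi\in E^*$ put
\[
s_\sigma(p,\xi):=\limsup_{M\ni z\to p,\ z\ne p}
\frac{\langle\xi,z-p\rangle_+}{\sigma(p,z)},\qquad
H_\sigma(\xi):=\inf_{p\in M}s_\sigma(p,\xi),
\]
with $s_\sigma(p,\xi)=0$ at isolated points. So $H_\sigma(\xi)$ is the rate at
which $\xi$ can be increased from every point of $M$.

\begin{lemma}\label{lem-ascent}
Let $\sigma$ be admissible and let $\Phi\colon E\to\R$ be Lipschitz and
Fr\'echet differentiable, with $H_\sigma(\nabla\Phi(z))>\alpha>0$ for all
$z\in M$. For every $p\in M$ and $t>0$ there is $z\in M$ with $\sigma(p,z)=t$
and $\Phi(z)\ge\Phi(p)+\alpha t$.
\end{lemma}
\begin{proof}
Let $z$ be an $\alpha$-Ekeland point of $-\Phi$ from $p$ on
$\{\sigma(p,\cdot)\le t\}$. Then $\Phi(z)\ge\Phi(p)+\alpha\sigma(p,z)$. If
$\sigma(p,z)<t$, then $s_\sigma(z,\nabla\Phi(z))\le\alpha$, which is excluded.
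\end{proof}

The next lemma takes the place of compactness.

\begin{lemma}\label{lem-limit}
Let $(\sigma_i)$ be a nondecreasing net of admissible metrics and let
$\sigma:=\sup_i\sigma_i$. Then $H_\sigma=\inf_iH_{\sigma_i}$.
\end{lemma}
\begin{proof}
For $\theta\in[0,1]$ and $\xi\in E^*$ define
\[
\sigma_i^\theta:=(1-\theta)\sigma_i+\theta\sigma,\qquad
m(\theta,\xi):=\inf_iH_{\sigma_i^\theta}(\xi).
\]
All these metrics are admissible, and
$|m(\theta,\xi)-m(\theta',\xi')|\le L\|\xi\||\theta-\theta'|+\|\xi-\xi'\|$.
Clearly $H_\sigma=m(1,\cdot)\le m(0,\cdot)=\inf_iH_{\sigma_i}$. Suppose that
the inequality is strict at some $\xi_0$. Then
$m(\theta_1,\xi_0)<m(\theta_0,\xi_0)$ for some $0<\theta_0<\theta_1<1$. By
Proposition~\ref{tools}(c) and reflexivity, there are $\theta\in\,]0,1[$,
$\xi\in E^*$, $\beta>0$ and $d\in E$ with
\[
(-4\beta,d)\in\hd m(\theta,\xi).
\]
Put $\mu:=m(\theta,\xi)\ge0$. Choose $K$ so large that
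\begin{equation}\label{K}
\epsilon:=\frac{2((\mu+\beta)L+1)}{K}\quad\text{satisfies}\quad
(\mu+\beta)(1+6L)\epsilon<\beta .
\end{equation}
By the subgradient inequality, there is $r\in\,]0,\theta[$ such that
\begin{equation}\label{lower}
m(\theta-r,\xi+\zeta)\ge\mu+3\beta r\quad\text{whenever }\|\zeta\|\le Kr
\text{ and }\langle\zeta,d\rangle=0 .
\end{equation}
By the definition of $\mu$ and the monotonicity of the net, there are $i_0$,
$p\in M$ and $t>0$ such that
\begin{equation}\label{upper}
\langle\xi,z-p\rangle\le(\mu+\beta r)\,\sigma_i^\theta(p,z)\quad
\text{for all }z\in M\cap\B_t[p]\text{ and }i\ge i_0 .
\end{equation}
Write $D_i(z):=\sigma(p,z)-\sigma_i(p,z)$.

\smallskip\noindent
\emph{\textbf{Claim 1}: For every $i\ge i_0$ there is $z_i\in M\cap\B_t[p]$
with}
\[
\beta t\le(\mu+\beta)D_i(z_i)\quad\text{and}\quad
\dist(z_i-p;\R d)\le\epsilon t .
\]
\emph{Proof of Claim 1:} Let $\pi\colon E\to E/\R d$ be the quotient map, and
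let $|\cdot|$ be a norm on $E/\R d$ given by Proposition~\ref{tools}(d) with
$\eta=\frac12$. The function $g(w):=(|\pi w|^2+(t/K)^2)^{1/2}-t/K$ is
nonnegative and Fr\'echet differentiable, and
\[
g(0)=0,\qquad\|\nabla g\|\le1,\qquad\langle\nabla g,d\rangle=0,\qquad
g(w)\ge\tfrac12\dist(w;\R d)-t/K .
\]
By \eqref{lower}, Lemma~\ref{lem-ascent} applies to the metric
$\sigma_i^{\theta-r}$, the function $\Phi(z):=\langle\xi,z-p\rangle-Kr\,g(z-p)$
and $\alpha=\mu+2\beta r$. It gives $z_i$ with $\sigma_i^{\theta-r}(p,z_i)=t$
and $\Phi(z_i)\ge\alpha t$. Then $\|z_i-p\|\le t$ and
$\sigma_i^\theta(p,z_i)=t+rD_i(z_i)$, so \eqref{upper} yields
\[
(\mu+2\beta r)t+Kr\,g(z_i-p)\le\langle\xi,z_i-p\rangle
\le(\mu+\beta r)\big(t+rD_i(z_i)\big).
\]
Since $r<1$, it follows that
\[
\beta t+Kg(z_i-p)\le(\mu+\beta)D_i(z_i)\le(\mu+\beta)Lt,
\]
which gives both assertions.

\smallskip\noindent
\emph{\textbf{Claim 2}: $D_i(z_i)\le(1+6L)\epsilon t$ for all sufficiently
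large $i$.}

\noindent\emph{Proof of Claim 2:} By Claim 1, all the $z_i$ lie within
$\epsilon t$ of one compact segment. Hence there is a finite set $S\subset M$
such that every $z_i$ is within $3\epsilon t$ of $S$. For large $i$ we have
$D_i\le\epsilon t$ on $S$. The claim follows because each $D_i$ is
$2L$-Lipschitz.

\smallskip
The two claims contradict \eqref{K}.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm-curves}
Let $X$ be a reflexive Banach space and let $A\colon X\tto X^*$ be maximal
monotone. For all $p_0,p_1\in\gph A$ there is $\gamma\colon[0,1]\to\gph A$ with
$\gamma(0)=p_0$, $\gamma(1)=p_1$ and
\[
\|\gamma(t)-\gamma(s)\|\le6\,\|p_1-p_0\|\,|t-s|\quad\text{for all }s,t\in[0,1].
\]
\end{theorem}
\begin{proof}
Let $M:=\gph A$, $c_0:=\sqrt5-2$ and $L:=\sqrt2/c_0<6$. We prove the assertion
with any constant larger than $L$. By Proposition~\ref{tools}(d), we may assume
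that the norms of $X$ and $X^*$ are Fr\'echet differentiable away from the
origin. Put
\[
\Xi:=\{\xi\in Z:\ q(\xi)\ge\tfrac12,\ \|\xi\|\le2\},
\]
and let $\mathcal R$ be the set of admissible metrics $\sigma$ on $M$ such that
$H_\sigma\ge c_0$ on $\Xi$.

\smallskip\noindent
\emph{\textbf{Claim 1}: The norm metric belongs to $\mathcal R$.}

\noindent\emph{Proof of Claim 1:} Let $p\in M$, $\xi\in\Xi$ and $t>0$. By
\eqref{minty} with $\zeta=p+t\xi$ and $\lambda=1$, there is $d$ with
$p+td\in M$, $q(d-\xi)=-\frac12\|d-\xi\|^2$ and $\|d\|\le4\|\xi\|$.
Monotonicity gives $q(d)\ge0$. Hence
\[
[\xi,d]=q(\xi)+q(d)-q(d-\xi)\ge\tfrac12+\tfrac12(\|d\|-\|\xi\|)^2
\ge\big(\sqrt{1+\|\xi\|^2}-\|\xi\|\big)\|d\|\ge c_0\|d\|.
\]
The first inequality also shows that $d\neq0$. Now let $t\searrow0$.

\smallskip
For $\sigma\in\mathcal R$ and $\delta>0$, let $\sigma_\delta(z,z')\in[0,\infty]$
be the infimum of $\sum_k\sigma(z_{k-1},z_k)$ over the finite chains in $M$
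from $z$ to $z'$ with $\sigma(z_{k-1},z_k)\le\delta$ for all $k$.

\smallskip\noindent
\emph{\textbf{Claim 2}: $\sigma_\delta\in\mathcal R$.}

\noindent\emph{Proof of Claim 2:} The function $\sigma_\delta$ is symmetric and
satisfies the triangle inequality. Also $\sigma_\delta\ge\sigma$, with equality
whenever $\sigma\le\delta$. As $H_\sigma$ depends only on small distances, it
suffices to show that $\sigma_\delta(p,p')\le L\|p-p'\|$ for $p,p'\in M$.
Translate $M$ so that $p'=0$, and set
\[
V(z):=\big(\|z\|^2+2q(z)\big)^{1/2}.
\]
On $M$ we have $q\ge0$, so $\|z\|\le V(z)\le\sqrt2\|z\|$. At
$z\in M\setminus\{0\}$ we have $\nabla V(z)=(z+j)/V(z)$, where $j$ is the
gradient of $\frac12\|\cdot\|^2$ at $z$. By \eqref{zj}, $-\nabla V(z)\in\Xi$.

The set $M_0:=\{z\in M:\sigma_\delta(p,z)<\infty\}$ is open and closed in $M$,
and it is complete for $\sigma_\delta$. For $0<\alpha<c_0$, let $z$ be an
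$\alpha$-Ekeland point of $V$ from $p$ in $(M_0,\sigma_\delta)$. If $z\ne0$,
then $s_\sigma(z,-\nabla V(z))\le\alpha$, contrary to $\sigma\in\mathcal R$. So
$z=0$, and $\alpha\sigma_\delta(p,0)\le V(p)\le\sqrt2\|p\|$. It remains to let
$\alpha\nearrow c_0$.

\smallskip
Order $\mathcal R$ pointwise. By Lemma~\ref{lem-limit}, the supremum of a
nonempty totally ordered subset of $\mathcal R$ belongs to $\mathcal R$. By
Claim 1 and Zorn's lemma, $\mathcal R$ has a maximal element $\sigma$. Claim 2
then gives $\sigma_\delta=\sigma$ for every $\delta>0$.

Thus any $z,z'\in M$ are joined by a chain with steps at most $\delta$ and
total length at most $\sigma(z,z')+\delta$. Some point of this chain is within
$\frac12\sigma(z,z')+2\delta$ of both ends. A complete metric space with such
approximate midpoints is a length space \cite[Theorem~2.4.16]{BBI}. So $p_0$
and $p_1$ are joined in $M$ by curves whose $\sigma$-length is arbitrarily
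close to $\sigma(p_0,p_1)\le L\|p_1-p_0\|$. Since $\sigma$ dominates the norm,
parametrizing with constant speed completes the proof.
\end{proof}

The theorem lets us integrate bounds on the graphical derivative. Here is one
instance, which applies equally to $A^{-1}$.

\begin{corollary}
Let $A\colon X\tto X^*$ be maximal monotone, and suppose that $\|v\|\le K\|u\|$
whenever $z\in\gph A$ and $v\in DA(z)(u)$. Then $A$ is single-valued and
$6K$-Lipschitz on its domain.
\end{corollary}
\begin{proof}
Let $(x_0,y_0),(x_1,y_1)\in\gph A$. Theorem~\ref{thm-curves} for
$\lambda^{-1}A$ gives a Lipschitz curve $(x(t),y(t))$ joining them in $\gph A$
with $\|\dot x\|\le6(\|x_1-x_0\|+\lambda^{-1}\|y_1-y_0\|)$ a.e. Its velocity is
tangent to the graph, so $\|\dot y\|\le K\|\dot x\|$ a.e. Integrate and let
$\lambda\to\infty$.
\end{proof}

\section{Characterization of Local Maximal Monotonicity}

To recover an exact modulus, we need tangent vectors in prescribed directions,
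for a graph that is not yet known to be monotone. For a closed set $M\subset E$
and an open set $O\subset E$, consider the closed cones
\[
\cN(O):=\cl\bigcup_{p\in M\cap O}\hN(p;M)\subset E^*,\qquad
\cT(O):=\cl\bigcup_{p\in M\cap O}T(p;M)\subset E,
\]
with closures taken in norm. The penalization in the next lemma is of the kind
used in the mean value inequalities of Clarke and Ledyaev \cite{CL}.

\begin{lemma}\label{lem-step}
Let $\xi\in\cN(O)$, $d\in\hN(\xi;\cN(O))$ and $\eta>0$. There is $p\in M\cap O$
such that
\begin{enumerate}
\item[(a)] $\dist(p+td;M)\le\eta t$ for all sufficiently small $t>0$;
\item[(b)] for every open set $O'$ with $p\in O'\subset O$, there are
$\xi'\in\cN(O')$ and $d'\in\hN(\xi';\cN(O'))$ with $\|d'-d\|\le\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\cN(O)$ is a cone, $\langle\xi,d\rangle=0$. Fix
$\epsilon\in\,]0,\frac12[$ with $2\epsilon(\|d\|+2)\le\eta$, and then $r>0$
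with
\begin{equation}\label{flat}
\langle\nu,d\rangle\le\epsilon r\quad\text{for all }\nu\in\cN(O)\cap\B_{2r}[\xi].
\end{equation}
Choose $p\in M\cap O$ and $\nu_0\in\hN(p;M)$ with
$\|\nu_0-\xi\|<\epsilon r/(1+\|d\|)$. There is $R>0$ such that
$\B_R[p]\subset O$ and $\langle\xi,z-p\rangle\le\epsilon r\|z-p\|$ for all
$z\in C:=M\cap\B_R[p]$.

(a) On $C\times[0,t]$ consider
\[
\psi(z,s):=r\|z-p-sd\|-\langle\xi,z-p\rangle-2\epsilon rs .
\]
If $\psi(z,s)\le0$, then $\|z-p-sd\|\le\epsilon\|z-p\|+2\epsilon s$, and hence
$\|z-p-sd\|\le\eta s$. Let $t<R/(\|d\|+\eta)$, so that any such $z$ lies in
$\B_R(p)$. It suffices to find a point with $\psi(z,s)\le0$ and $s=t$.

Suppose there is none. Then every $\alpha$-Ekeland point of $\psi$ from $(p,0)$
has $z\in\B_R(p)$ and $s<t$. Near such a point, the Fr\'echet normals to
$C\times[0,t]$ have the form $(\nu,\tau)$ with $\nu\in\cN(O)$ and $\tau\le0$.
The subgradients of $\psi$ have the form
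$(rj-\xi,\,-r\langle j,d\rangle-2\epsilon r)$ with $\|j\|\le1$. By
\eqref{fuzzy}, some such $\nu$ and $j$ satisfy
\[
\|\nu-\xi+rj\|\le2\alpha,\qquad -r\langle j,d\rangle\ge2\epsilon r-2\alpha .
\]
So $\|\nu-\xi\|\le r+2\alpha$ and
$\langle\nu,d\rangle\ge2\epsilon r-2\alpha(1+\|d\|)$. For small $\alpha$, this
contradicts \eqref{flat}.

(b) We have $\nu_0\in\cN(O')\subset\cN(O)$ and
$\langle\nu_0,d\rangle\ge-\epsilon r$. Let $\nu_1$ be a $2\epsilon$-Ekeland
point of $-\langle\cdot,d\rangle$ from $\nu_0$ on $\cN(O')\cap\B_{2r}[\xi]$. By
\eqref{flat}, $\|\nu_1-\nu_0\|\le r$, so $\nu_1\in\B_{2r}(\xi)$. Now
\eqref{fuzzy}, applied in $E^*$, gives a Fr\'echet normal $d'\in E^{**}=E$ to
$\cN(O')$ with $\|d'-d\|<4\epsilon\le\eta$.
\end{proof}

We iterate this lemma on shrinking balls, correcting the direction at each
step. This scheme is inspired by Preiss's construction of points of Fr\'echet
differentiability \cite{Preiss}.

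\begin{theorem}\label{thm-bidual}
Let $M$ be a closed subset of a reflexive Banach space $E$, and let
$O\subset E$ be open. Then
\[
\hN(\xi;\cN(O))\subset\cT(O)\quad\text{for every }\xi\in\cN(O).
\]
\end{theorem}
\begin{proof}
Let $d_0\in\hN(\xi;\cN(O))$, $O_0:=O$, $\eta>0$ and $\eta_k:=2^{-k}\eta$.
Suppose that $d_k$ is a Fr\'echet normal to $\cN(O_k)$. Lemma~\ref{lem-step},
with tolerance $\eta_k$, gives $p_k\in M\cap O_k$ and $t_k\in\,]0,2^{-k}]$ with
$\dist(p_k+t_kd_k;M)\le\eta_kt_k$. Let $O_{k+1}$ be an open ball centered at
$p_k$, of radius at most $\eta_kt_k$, whose closure lies in $O_k$. Part (b) of
the lemma gives a Fr\'echet normal $d_{k+1}$ to $\cN(O_{k+1})$ with
$\|d_{k+1}-d_k\|\le\eta_k$.

Then $p_k\to p\in M\cap O$ with $\|p-p_k\|\le\eta_kt_k$, and $d_k\to d$ with
$\|d-d_0\|\le2\eta$. Since $\dist(p+t_kd_k;M)\le2\eta_kt_k$, we have
$d\in T(p;M)$. As $\eta$ is arbitrary, $d_0\in\cT(O)$.
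\end{proof}

From now on $E=Z$. The next two lemmas pass from tangents to normals, and from
normals to monotonicity.

\begin{lemma}\label{lem-TN}
Let $M\subset Z$ be closed and $O$ open. Suppose that $q_\kappa\ge0$ on
$\cT(O)$, and that $q_\tau\le0$ on $\cN(O)$ for some $\tau\in\R$. Then
$q_{-\kappa}\le0$ on $\cN(O)$.
\end{lemma}
\begin{proof}
The conclusion is trivial at vectors $(0,b)$. For $a\ne0$ put
$Q(a,b):=\langle b,a\rangle/\|a\|^2$. We may assume that $\cN(O)$ contains such
a vector. Let $\mu\le\tau$ be the supremum of $Q$ over these vectors. We must
show that $\mu\le-\kappa$.

Given $\epsilon\in\,]0,\frac14[$, take $\xi_0=(a_0,b_0)\in\cN(O)$ with
$\|a_0\|=1$ and $Q(\xi_0)>\mu-\epsilon^2$. Since $b_0$ may be large, we use the
norm $|(a,b)|:=\|a\|+\|b\|/B$, where $B:=1+\|b_0\|$. An $\epsilon$-Ekeland
point of $-Q$ from $\xi_0$ on $\cN(O)\cap\{|\cdot-\xi_0|\le\frac12\}$ is at
distance less than $\epsilon$ from $\xi_0$. Apply \eqref{fuzzy} there, with
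this norm. We obtain a point $(a,b)$ with $|(a,b)-\xi_0|<\epsilon$ and
$|Q(a,b)-\mu|<\epsilon^2$, a vector $(u_0,v_0)\in-\hd(-Q)(a,b)$, and a
Fr\'echet normal $(u,v)$ to $\cN(O)$ such that
\[
\|u-u_0\|\le2\epsilon/B,\qquad\|v-v_0\|\le2\epsilon .
\]
For some $a^*\in Ja$,
\[
u_0=\frac a{\|a\|^2},\qquad v_0=\frac{b-2Q(a,b)a^*}{\|a\|^2}.
\]
Hence $\langle v_0,u_0\rangle=-Q(a,b)/\|a\|^2$ and
$\|v_0\|\le3\|b\|/\|a\|^2\le7B$, so that
\[
|\langle v,u\rangle-\langle v_0,u_0\rangle|\le14\epsilon+2\epsilon\|u\|.
\]
As $\epsilon\searrow0$, we get $\|u\|\to1$ and $\langle v,u\rangle\to-\mu$. By
Theorem~\ref{thm-bidual}, $(u,v)\in\cT(O)$, so
$\langle v,u\rangle\ge\kappa\|u\|^2$. Therefore $-\mu\ge\kappa$.
\end{proof}

\begin{lemma}\label{lem-NM}
Let $M\subset Z$ be closed and $(-\rho)$-monotone with $\rho>0$, let $O$ be
open and $\bar z\in M\cap O$. If $q_{-\kappa}\le0$ on $\cN(O)$, then
$M\cap O_1$ is $\kappa$-monotone for some neighborhood $O_1$ of $\bar z$.
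\end{lemma}
\begin{proof}
Set
\begin{equation}\label{ell}
\omega:=\rho+|\kappa|,\qquad \ell(x,y):=14\omega\|x\|+\|y\|,\qquad
O_1:=\{\ell(\cdot-\bar z)<R\},
\end{equation}
where $R>0$ is such that $\{\ell(\cdot-\bar z)\le5R\}\subset O$. Suppose that
$q_\kappa(p_0-p_1)<0$ for some $p_0,p_1\in M\cap O_1$. Translate so that
$p_1=0$, and let $\ell_0:=\ell(p_0)$. Then $\{\ell\le2\ell_0\}\subset O$. For
$z=(x,y)$ with $x\ne0$, define
\[
\psi(z):=\frac{q_\kappa(z)}{\|x\|}+\theta\|x\|+\frac12\big(\ell(z)-\ell_0\big)_+,
\]
with $\theta\in\,]0,\omega[$ so small that $\psi(p_0)<0$. On $M$ we have
$\psi\ge-\omega\|x\|+\frac12(\ell-\ell_0)_+$. So on the set
$S:=\{z\in M:x\ne0,\ \psi(z)\le\psi(p_0)\}$,
\[
\|x\|\ge|\psi(p_0)|/\omega\quad\text{and}\quad\ell(z)\le2\ell_0 .
\]
Thus $S$ is a closed bounded subset of $O$, and $\psi$ is Lipschitz near its
points with a common constant. An $\epsilon$-Ekeland point $z_\epsilon$ of
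$\psi$ on $S$ is a local minimizer of $\psi+\epsilon\|\cdot-z_\epsilon\|$ on
$M$.

Let $h:=q(z)/\|x\|^2$. At $z_\epsilon$ we have $-\rho\le h\le\kappa$, so
$|h|\le2\omega$ near $z_\epsilon$. There, every subgradient $\xi=(a,b)$ of
$\psi$ has the form
\[
a=\frac x{\|x\|}+\chi k,\qquad
b=\frac y{\|x\|}-hn_1+(\theta-\kappa)n_2+14\omega\chi n_3,
\]
with $\chi\in[0,\frac12]$, $k\in\partial\|\cdot\|(y)$ and
$n_i\in\partial\|\cdot\|(x)$. Since $\langle y,k\rangle\ge0$,
\[
\Big\langle b,\frac x{\|x\|}\Big\rangle=\theta-\kappa+14\omega\chi,\qquad
\langle b,k\rangle\ge-11\omega,\qquad\big|\|a\|^2-1\big|\le3\chi .
\]
Therefore $q_{-\kappa}(\xi)=\langle b,a\rangle+\kappa\|a\|^2\ge\theta$. For
small $\epsilon$, this contradicts Lemma~\ref{lem-sign}.
\end{proof}

The following theorem is the reflexive space version of the equivalence of
(a), (b) and (c) in the main theorem of \cite{Garrido}.

\begin{theorem}\label{thm-main}
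Let $X$ be a reflexive Banach space, $F\colon X\tto X^*$, $\bar z\in\gph F$ and
$\kappa\ge0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $F$ is locally maximal monotone and locally $\kappa$-monotone at
$\bar z$.
\item[(b)] $F$ is locally maximal hypomonotone at $\bar z$, and $DF$ is
$\kappa$-lower-definite around $\bar z$.
\end{enumerate}
If $\kappa>0$, they are also equivalent to the following.
\begin{enumerate}
\item[(c)] $F$ is strongly metrically regular at $\bar z$, and $DF$ is
$\kappa$-lower-definite around $\bar z$.
\end{enumerate}
\end{theorem}
\begin{proof}
\underline{(a)$\Rightarrow$(b)}: The inequality $q_\kappa\ge0$ passes from
secant directions to their norm limits. Maximal hypomonotonicity follows from
Proposition~\ref{prop-sum}.

\underline{(b)$\Rightarrow$(a)}: Let $M$ be the intersection of $\gph F$ with a
small closed ball around $\bar z$, and let $O$ be the interior of the ball. By
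Proposition~\ref{prop-normal}(a), $M$ is closed and $q_{2\rho}\le0$ on
$\cN(O)$. By assumption, $M$ is $(-\rho)$-monotone and $q_\kappa\ge0$ on
$\cT(O)$. Lemma~\ref{lem-TN} gives
\begin{equation}\label{normals}
q_{-\kappa}\le0\quad\text{on }\cN(O),
\end{equation}
and Lemma~\ref{lem-NM} gives a neighborhood $O_1\subset O$ of $\bar z$ such
that $M\cap O_1$ is $\kappa$-monotone. Since $\kappa\ge0$, this set has a
maximal monotone extension. By Proposition~\ref{prop-normal}(b), the extension
adds no point near $\bar z$.

\underline{(b)$\Rightarrow$(c)}: Shrink the ball so that $M$ itself is
$\kappa$-monotone. Then $\kappa\|x-x'\|\le\|y-y'\|$ on $M$, and it remains to
show that every $y_1$ near $\bar y$ is attained. Let $(x_\epsilon,y_\epsilon)$
be an $\epsilon$-Ekeland point of $(x,y)\mapsto\|y-y_1\|$ from $\bar z$ on $M$.
It lies in $O$, because
$\kappa\|x_\epsilon-\bar x\|\le\|y_\epsilon-\bar y\|\le2\|y_1-\bar y\|$. If
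$y_\epsilon\ne y_1$, all nearby subgradients are of the form $\xi=(a,0)$ with
$\|a\|=1$, and $q_{-\kappa}(\xi)=\kappa$. By \eqref{normals} and
Lemma~\ref{lem-sign}, this is impossible for small $\epsilon$.

\underline{(c)$\Rightarrow$(a)}: Here the argument of \cite{Garrido} applies.
Let $\vartheta$ be the Lipschitz localization of $F^{-1}$ on a small open ball
$V$ around $\bar y$. For $y_0,y_1\in V$, the curve
$x(t):=\vartheta(y_0+t(y_1-y_0))$ satisfies
$\langle y_1-y_0,\dot x\rangle\ge\kappa\|\dot x\|^2$ a.e. Integration and
Jensen's inequality give local $\kappa$-monotonicity. Now let $(x,y)$, with
$y\in V$, belong to a monotone extension of this localization. Testing against
$(\vartheta(y+tw),y+tw)$ and letting $t\searrow0$ gives
$\langle w,\vartheta(y)-x\rangle\ge0$ for all $w\in X^*$. Hence
$x=\vartheta(y)$.
\end{proof}

The theorem does not extend to all Banach spaces, even for Lipschitz maps.

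\begin{example}\label{ex}
Let $X=C[0,1]$ and $c(x):=\int_0^1x$. On $\{0<c<1\}$ define
$F(x):=-m_{c(x)}$, where $m_c$ is Lebesgue measure restricted to $[0,c]$. This
map is $1$-Lipschitz. It satisfies Definition~\ref{def-hypo}: for
$\zeta=(x,y)$, testing the premise of \eqref{max} at $x+tw$ and letting
$t\searrow0$ gives $y=F(x)$. A difference quotient of $F$ at $x$ is an
absolutely continuous measure carried by a short interval with endpoint $c(x)$.
Any norm limit of such quotients is absolutely continuous and carried by one
point, so it is zero. Hence $DF$ is $0$-lower-definite everywhere. Yet
$\langle F(s)-F(t),s-t\rangle=-(s-t)^2$ for constant functions
$s,t\in\,]0,1[$, so $F$ is not locally monotone at any of them.
\end{example}

In reflexive spaces, the criterion also gives the exact modulus when it is
negative.

\begin{corollary}
Let $F\colon X\tto X^*$ be locally maximal hypomonotone at $\bar z$ and let
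$\kappa\in\R$. Then $F$ is locally $\kappa$-monotone at $\bar z$ if and only if
$DF$ is $\kappa$-lower-definite around $\bar z$.
\end{corollary}
\begin{proof}
In the proof of (a)$\Leftrightarrow$(b) above, the sign of $\kappa$ was used
only to form the maximal monotone extension.
\end{proof}

\section{Characterization of Variational Convexity}

Let $f\colon X\to\R\cup\{\infty\}$ be proper and lsc. Its limiting
subdifferential $\partial f(x)$ consists of the weak limits of sequences
$y_k\in\hd f(x_k)$ with $x_k\to x$ and $f(x_k)\to f(x)$. Fix
$\bar z=(\bar x,\bar y)\in\gph\partial f$ and put
\[
M_\epsilon:=\{(x,y)\in\gph\partial f:\ \|x-\bar x\|<\epsilon,\
\|y-\bar y\|<\epsilon,\ f(x)<f(\bar x)+\epsilon\}.
\]
The $f$-attentive graphical derivative $D_f(\partial f)(x,y)$ of \cite{Gfrerer}
is defined like $D(\partial f)(x,y)$, using only sequences $(x_k,y_k)$ in the
graph for which $f(x_k)\to f(x)$. The following notions come from \cite{PR96}
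and \cite{Rock19}.

\begin{definition}
The function $f$ is \emph{prox-regular} at $\bar x$ for $\bar y$ if there are
$\epsilon_0,\rho>0$ such that
\begin{equation}\label{prox}
f(x')\ge f(x)+\langle y,x'-x\rangle-\frac\rho2\|x'-x\|^2\quad
\text{for all }(x,y)\in M_{\epsilon_0},\ x'\in\B_{\epsilon_0}(\bar x).
\end{equation}
\end{definition}

\begin{definition}
Suppose that $\kappa=0$ or that $X$ is a Hilbert space. The function $f$ is
\emph{variationally convex with modulus $\kappa$} at $\bar x$ for $\bar y$ if
there are an open convex neighborhood $U\times V$ of $\bar z$, a number
$\epsilon>0$ and an lsc function $\hat f$ such that
$\hat f-\frac\kappa2\|\cdot\|^2$ is convex, $\hat f\le f$ on $U$,
\[
\gph\partial\hat f\cap(U\times V)
=\{(x,y)\in\gph\partial f\cap(U\times V):f(x)<f(\bar x)+\epsilon\},
\]
and $\hat f(x)=f(x)$ for every $(x,y)$ in this set.
\end{definition}

We first check that prox-regularity provides the maximality used in Section~4.

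\begin{proposition}\label{prop-prox}
Suppose that \eqref{prox} holds, and let $M:=M_{\epsilon_0}$. Then
$(x,y)\mapsto f(x)$ is continuous on $M$, and $T(p;M)=\gph D_f(\partial f)(p)$
for every $p\in M$. The mapping with graph $M$ satisfies
Definition~\ref{def-hypo} at $\bar z$, with $W=Z$.
\end{proposition}
\begin{proof}
Apply \eqref{prox} to two points of $M$ in both orders. This shows that $M$ is
$(-\rho)$-monotone and that $f$ is continuous along $M$. The formula for
$T(p;M)$ follows.

Next, $M$ is closed near $\bar z$. Indeed, by lower semicontinuity, a limit
$(x,y)$ of points of $M$ satisfies the inequality in \eqref{prox}. If it is
close to $\bar z$, this gives $y\in\hd f(x)$ and, with $x'=\bar x$, also
$f(x)<f(\bar x)+\epsilon_0$.

To prove \eqref{max}, fix $\rho'>0$ and $\lambda>\rho+\rho'$. For
$\zeta=(x_0,y_0)$ near $\bar z$, the function
\[
\psi(x):=f(x)-\langle y_0,x-\bar x\rangle+\frac\lambda2\|x-x_0\|^2
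\]
is bounded below on $\B_{\epsilon_0/2}[\bar x]$. If $\psi(x)\le\psi(\bar x)$ at
a point of this ball, then \eqref{prox} at $\bar z$ yields
\[
\frac{\lambda-\rho}2\|x-\bar x\|\le\|y_0-\bar y\|+\lambda\|x_0-\bar x\|.
\]
So $\|x-\bar x\|$ and $(f(x)-f(\bar x))_+$ are $O(\|\zeta-\bar z\|)$. Apply
Proposition~\ref{tools}(b) at $\frac1k$-Ekeland points of $\psi$ from $\bar x$.
We obtain $y_k\in\hd f(x_k)$ and $j_k\in J(x_k'-x_0)$ with
\[
x_k-x_k'\to0,\qquad y_k-y_0+\lambda j_k\to0 .
\]
If $\zeta$ is close enough to $\bar z$, the bounds above give $(x_k,y_k)\in M$
for large $k$. The premise of \eqref{max} then implies
\[
0\le\langle y_k-y_0,x_k-x_0\rangle+\rho'\|x_k-x_0\|^2
=(\rho'-\lambda)\|x_k-x_0\|^2+o(1).
\]
Thus $(x_k,y_k)\to\zeta$, and $\zeta\in M$.
\end{proof}

The equivalence of (b) and (c) below is due to Gfrerer \cite{Gfrerer} in $\R^n$
and to Garrido \cite{Garrido} for sequentially weakly lsc functions on Hilbert
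spaces. The link between (a) and (c), and the construction of $\hat f$, go back
to \cite{Rock19} (see also \cite{KKMP2}).

\begin{theorem}\label{thm-vc}
Let $f$ be a proper lsc function on a reflexive Banach space $X$, let
$\bar y\in\partial f(\bar x)$ and $\kappa\in\R$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is $\epsilon>0$ such that, for all $(x,y)\in M_\epsilon$ and
$x'\in\B_\epsilon(\bar x)$,
\begin{equation}\label{growth}
f(x')\ge f(x)+\langle y,x'-x\rangle+\frac\kappa2\|x'-x\|^2 .
\end{equation}
\item[(b)] $f$ is prox-regular at $\bar x$ for $\bar y$ and, for some
$\epsilon>0$, $D_f(\partial f)(p)$ is $\kappa$-lower-definite at every
$p\in M_\epsilon$.
\end{enumerate}
If $\kappa=0$ or $X$ is a Hilbert space, they are also equivalent to the
following.
\begin{enumerate}
\item[(c)] $f$ is variationally convex with modulus $\kappa$ at $\bar x$ for
$\bar y$.
\end{enumerate}
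\end{theorem}
\begin{proof}
\underline{(a)$\Rightarrow$(b)}: Inequality \eqref{growth} implies \eqref{prox}
with $\epsilon_0=\epsilon$, and it makes $M_\epsilon$ $\kappa$-monotone. Now use
the formula for tangent cones in Proposition~\ref{prop-prox}.

\underline{(b)$\Rightarrow$(a)}: By Proposition~\ref{prop-prox}, the sets
$M_\epsilon$ with $\epsilon\le\epsilon_0$ coincide near $\bar z$. Let $M$ be
the intersection of $M_{\epsilon_0}$ with a small closed ball around $\bar z$,
and let $O$ be the interior of the ball. As in the proof of
Theorem~\ref{thm-main}, $M$ is closed and \eqref{normals} holds. Take $\omega$,
$\ell$ and $O_1$ as in \eqref{ell}.

Suppose that (a) fails. Then \eqref{growth} is violated by some
$p_0=(x_0,y_0)\in M\cap O_1$ and some $x'=x_1$ with $p_1:=(x_1,y_0)\in O_1$. In
particular $f(x_1)<\infty$. Let $\ell_0:=\ell(p_0-p_1)$. For $z=(x,y)$ write
$w:=x-x_1$ and $\phi(z):=\theta+(\ell(z-p_1)-\ell_0)_+$. On $M$ define the
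continuous functions
\[
\Delta(z):=f(x_1)-f(x)+\langle y,w\rangle,\qquad
\psi(z):=2\Delta(z)-\kappa\|w\|^2+\|w\|\phi(z),
\]
where $\theta>0$ is so small that $\psi(p_0)<0$. By \eqref{prox},
$2\Delta-\kappa\|w\|^2\ge-\omega\|w\|^2$. So $\psi$ is bounded below, and
$\psi(z)<0$ implies $\phi(z)\le\omega\|w\|\le\ell(z-p_1)/14$. Such a point
satisfies $\|w\|\ge\theta/\omega$ and $\ell(z-p_1)\le2\ell_0$, and so it lies
in $O$.

Let $z_\alpha=(x_\alpha,y_\alpha)$ be an $\alpha$-Ekeland point of $\psi$ from
$p_0$, and let $w_\alpha:=x_\alpha-x_1$. Using \eqref{prox} at $z_\alpha$, we
get for $z\in M$
\begin{align*}
\Delta(z)&\le\Delta(z_\alpha)+\langle y-y_\alpha,w\rangle
+\frac\rho2\|x-x_\alpha\|^2\\
&=\Delta(z_\alpha)+\langle y-y_\alpha,w_\alpha\rangle+O(\|z-z_\alpha\|^2).
\end{align*}
Define $\psi_\alpha$ on $Z$ by replacing $\Delta(z)$ with
$\Delta(z_\alpha)+\langle y-y_\alpha,w_\alpha\rangle$ in $\psi$. Then
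$z_\alpha$ is a local minimizer of $\psi_\alpha+2\alpha\|\cdot-z_\alpha\|$ on
$M$, and the Lipschitz constant of $\psi_\alpha$ near $z_\alpha$ is bounded
independently of $\alpha$.

Every subgradient of $\psi_\alpha$ at $z$ has the form
$\xi=(a,b)+(2(w_\alpha-w),0)$, where
\[
a=2w+\chi\|w\|k,\qquad b=-2\kappa\|w\|n_1+\phi(z)n_2+14\omega\chi\|w\|n_3,
\]
with $\chi\in[0,1]$, $\|k\|\le1$ and $n_i\in\partial\|\cdot\|(w)$. We have
\[
\big|\langle n_i,a\rangle-2\|w\|\big|\le\chi\|w\|,\qquad
\big|\|a\|^2-4\|w\|^2\big|\le5\chi\|w\|^2 .
\]
Consequently,
\[
\langle b,a\rangle+\kappa\|a\|^2\ge\theta\|w\|+(14\omega-7|\kappa|)\chi\|w\|^2
\ge\theta\|w\|.
\]
Thus $q_{-\kappa}(\xi)\ge\theta^2/(2\omega)$ for $z$ close to $z_\alpha$. For
small $\alpha$, this contradicts \eqref{normals} and Lemma~\ref{lem-sign}.

\underline{(c)$\Rightarrow$(a)}: Write the subgradient inequality for the
convex function $\hat f-\frac\kappa2\|\cdot\|^2$, and use $\hat f(x)=f(x)$ and
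$\hat f(x')\le f(x')$.

\underline{(a)$\Rightarrow$(c)}: Let $\hat f(x')$ be the supremum of the
right-hand side of \eqref{growth} over $(x,y)\in M_\epsilon$. In both cases
under consideration, $\hat f-\frac\kappa2\|\cdot\|^2$ is a supremum of
continuous affine functions. By \eqref{growth}, $\hat f\le f$ on
$\B_\epsilon(\bar x)$, and every $(x,y)\in M_\epsilon$ satisfies
$\hat f(x)=f(x)$ and $y\in\partial\hat f(x)$. So $\gph\partial\hat f$ is a
$\kappa$-monotone set containing $M_\epsilon$. By Proposition~\ref{prop-prox}
and \eqref{max}, the two sets coincide near $\bar z$.
\end{proof}

\section{Concluding Remarks}

Two consequences of Minty's parametrization turn out to need only reflexivity.
The intrinsic distance on a maximal monotone graph is comparable to the norm
distance, and the graph has enough tangent vectors to determine its modulus of
monotonicity. In particular, graphical derivative criteria apply in $L^p$ and
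$W^{k,p}$ for all $1<p<\infty$. By Proposition~\ref{prop-sum}, they cover
generalized equations $0\in G(x)+A(x)$ with $G$ Lipschitz and $A$ maximal
monotone.

Several questions remain. Theorem~\ref{thm-curves} provides curves and not
charts, and we do not know whether Lipschitz loops in the graph can be filled
by Lipschitz discs. Its best constant lies between the Hilbert space value
$\sqrt2$ and $6$. Example~\ref{ex} shows that Theorem~\ref{thm-main} fails in
one nonreflexive space, but we have not determined the exact class of spaces in
which it holds.

\end{document}
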